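# On the optimality of regular polytopes in Gaussian noise

Claude

*Autonomous unpublished manuscript*

*Abstract*—Regular convex polytopes are compared, in terms of symbol error probability, with all equal-energy constellations of the same size and dimension $n\ge3$. A regular polytope with triangular two-dimensional faces is a strict local minimizer at every signal-to-noise ratio (SNR) and the unique global minimizer at all sufficiently high SNRs. The other regular polytopes are not local minimizers at any SNR. The 24-cell is nevertheless beaten at low SNR, so the best 24-point constellation in four dimensions changes discontinuously. In three dimensions, the tetrahedron, octahedron, and icosahedron are the only constellations with at least four points that remain optimal at all high SNRs. In four dimensions, only finitely many sizes admit a constellation that is optimal at every SNR.

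## I. INTRODUCTION

THE VERTICES of a regular convex polytope (RCP) are natural candidates for the best signal constellation of their size. Agrell and Karlsson [1] computed the exact symbol error probability (SEP) of the 24-cell over the additive white Gaussian noise channel and compared the RCPs with each other. This paper asks whether an RCP actually minimizes the SEP, and whether a minimizer can be independent of the SNR. Throughout, the symbols are equiprobable and have equal energy, and detection is by maximum likelihood.

Exact answers are scarce. The tetrahedron, octahedron, and icosahedron are optimal at every SNR [2], [3]. Local optimality was studied for simplex and biorthogonal signals in [4], [5], and Mulgund [6] recently proved that the simplex is globally optimal. Zlatanov [7] studied the best leading coefficient of the SEP at high SNR, which gives optimality up to a factor $1+o(1)$. The 24-cell uniquely maximizes the minimum distance [8], but this alone does not decide its optimality at any finite SNR.

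We classify the RCPs that are locally optimal, at every SNR, and those that are exactly optimal at high SNR (Theorem 1). In three dimensions, we prove a converse that assumes no symmetry: a constellation with at least four points that stays optimal at high SNR must be an RCP (Theorem 2). The 24-cell behaves unlike any three-dimensional constellation, since it is optimal at all high SNRs but not at low SNR (Theorem 3). Finally, SNR-independent optima exist for only finitely many sizes in four dimensions (Theorem 4).

The closest earlier results concern sums of pair potentials [9]. Leech [10] classified the three-dimensional configurations that are in equilibrium under all such potentials. Cohn, Conway, Elkies, and Kumar [11] showed that the 24-cell is a local, but not always a global, minimizer for absolutely monotonic potentials; see also [12]. Those results suggested Theorems 2 and 3, and our competitor to the 24-cell belongs to a family introduced in [11]. They do not apply to the SEP, which depends on entire Voronoi cells. Our global results in four dimensions use the computer-assisted theorems of [8] and [13].

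## II. ERROR PROBABILITY AND PERTURBATIONS

A constellation $\mathcal X$ consists of unit vectors $u_1,\dots,u_M\in\mathbb R^n$. The SNR is $\gamma=E_s/N_0$, and we put $\lambda=\sqrt{2\gamma}$. The received vector is $\lambda u_i+Z$, where $Z$ has the standard Gaussian density $\varphi$. The SEP is

$$P=1-\frac1M\int\max_i\varphi(y-\lambda u_i)\,dy=1-\frac{e^{-\lambda^2/2}}M\,\Psi,\qquad \Psi\triangleq\mathbb E\,e^{\lambda\max_i\langle Z,u_i\rangle}.\tag{1}$$

We call $\mathcal X$ *optimal* if it minimizes $P$ for the given $M$, $n$, and $\gamma$. Uniqueness and strict local optimality are understood up to isometries.

The Voronoi cells are cones. If the cells of $u_i$ and $u_j$ share an $(n-1)$-dimensional face, we call it the *wall* $W_{ij}$. For distinct points, differentiation of (1) and the divergence theorem give

$$M\frac{\partial P}{\partial u_i}=\lambda\sum_j\frac{u_j-u_i}{\|u_j-u_i\|}\int_{W_{ij}}\varphi(y-\lambda u_i)\,dy.\tag{2}$$

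If $d$ is the minimum distance and $Q$ is the Gaussian tail function, then

$$\frac2M\,Q(\lambda d/2)\le P\le(M-1)\,Q(\lambda d/2).\tag{3}$$

Hence a constellation that is optimal at arbitrarily high SNRs maximizes $d$. We then call it a *best packing*. At low SNR,

$$\Psi=1+\lambda\,w(\mathcal X)+O(\lambda^2),\qquad w(\mathcal X)\triangleq\mathbb E\max_i\langle Z,u_i\rangle.\tag{4}$$

Let $\theta$ be the minimum angle and $\rho=\cos\theta$. A pair at angle $\theta$ is a *contact*, written $i\sim j$, and $A_i$ is the number of contacts of $u_i$. Let $t_{ij}$ be the unit tangent vector at $u_i$ that points toward $u_j$. The constellation is *balanced* if $\sum_{j\sim i}t_{ij}=0$ for all $i$.

A *field* $v$ assigns a vector $v_i\perp u_i$ to each point. The perturbed constellation $\mathcal X_v$ has the points $(u_i+v_i)/\|u_i+v_i\|$. The first-order change of $\langle u_i,u_j\rangle$ is

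$$\sigma_{ij}\triangleq\langle u_i,v_j\rangle+\langle u_j,v_i\rangle.$$

As in rigidity theory [14], we use the quadratic forms

$$N\triangleq\sum_i\|v_i\|^2,\qquad S\triangleq\sum_{i\sim j}\sigma_{ij}^2,\qquad T\triangleq\rho\sum_iA_i\|v_i\|^2-2\sum_{i\sim j}\langle v_i,v_j\rangle,$$

where each contact is counted once. The second-order changes of the inner products of the contacts add up to $-T/2$. A field is a *flex* if $S=0$, and a *rotation* if $v_i=\Lambda u_i$ for a skew-symmetric matrix $\Lambda$.

In a balanced constellation, $S$ and $T$ vanish on rotations, and every field satisfies

$$\sum_{i\sim j}\sigma_{ij}=0,\qquad \sum_{i\sim j}\sigma_{ij}(u_i+u_j)=(1-\rho^2)\sum_i\sum_{j\sim i}\langle t_{ij},v_i\rangle t_{ij}.\tag{5}$$

Call $u_i$ *isotropic* if $\sum_{j\sim i}t_{ij}t_{ij}^{\mathsf T}$ is a multiple of the identity on the tangent space. By (5), a flex that vanishes at all nonisotropic points satisfies

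$$\sum_iA_iv_i=0.\tag{6}$$

*Lemma 1:* Let the $u_i$ be the outer facet normals of a convex polytope whose $(n-2)$-dimensional faces have equal volume and correspond precisely to the contacts. If $v$ satisfies (6), then $T\ge0$, with equality only if $v_i=\Lambda u_i$ for some matrix $\Lambda$.

*Proof:* For any convex polytope, form the symmetric matrix $L$ whose entry $L_{ij}$ is minus the $(n-2)$-volume of the intersection of facets $i$ and $j$, divided by the sine of the angle between their normals. The diagonal is determined by $\sum_jL_{ij}u_j=0$. Izmestiev [15] proved that $L$ has exactly one negative eigenvalue and that its kernel is spanned by the $n$ coordinates of the normals.

Here $L$ is a positive multiple of the matrix of $T$. Relative to the weights $A_i$, its negative eigenvector is the constant vector. Condition (6) makes each coordinate of $v$ orthogonal to this vector. □

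*Lemma 2:* Let $\mathcal X$ consist of $M\ge3$ distinct points.

(a) If $\mathcal X$ has a flex with $T>0$, then it is not optimal at any sufficiently high SNR.

(b) Suppose that $\mathcal X$ is the unique best packing, that every flex is a rotation, and that for each $i$ the symmetries fixing $u_i$ have no common nonzero fixed tangent vector. Then $\mathcal X$ is the unique optimum at all sufficiently high SNRs.

*Proof:* For constellations $(u_i')$ in a small fixed neighborhood of $\mathcal X$, write

$$MP=U+R,\qquad U\triangleq2\sum_{i\sim j}Q(\lambda\|u_i'-u_j'\|/2),$$

where the contacts are those of $\mathcal X$. We first show that both $R$ and the Lipschitz constant of $\nabla R$ are $O(e^{-c\lambda^2})\,Q(\lambda d/2)$ for some $c>0$.

For $R$, this follows from the Bonferroni inequalities. An error toward a noncontact, or toward two contacts at once, has a larger exponent than an error toward one contact.

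For $\nabla R$, write the integral in (2) as $f(\lambda\|u_i'-u_j'\|/2)\,p_{ij}$, where $f=-Q'$. Here $p_{ij}$ is the measure of the wall under a standard Gaussian centered at the midpoint of the two signals. The gradient of $U$ is obtained by setting $p_{ij}=1$ for contacts and $p_{ij}=0$ otherwise.

The wall is an intersection of $M-2$ half-spaces of the bisecting hyperplane. Their unit normals, and their offsets divided by $\lambda$, depend smoothly on the constellation, because three points of a sphere are never collinear. Thus every $p_{ij}$ has Lipschitz constant $O(\lambda)$, which suffices for noncontacts. For a contact and $k\ne i,j$,

$$\langle u_i+u_j,\,u_i-u_k\rangle\ge1-\rho>0,\tag{7}$$

so all offsets are positive and of order $\lambda$. Then $1-p_{ij}$ and its Lipschitz constant are exponentially small in $\lambda^2$. This proves the estimate.

(a) In $\mathcal X_{\eta v/\lambda}$, the inner product of a contact changes by $\eta^2b_{ij}/\lambda^2+O(\lambda^{-3})$, where $\sum b_{ij}=-T/2<0$. The ratio $P(\mathcal X_{\eta v/\lambda})/P(\mathcal X)$ therefore tends to the average of $e^{\eta^2b_{ij}/4}$. This is less than one for small fixed $\eta>0$.

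(b) By symmetry, $\mathcal X$ is balanced and is a critical point of $P$ at every SNR. By (3), an optimal constellation has minimum distance at least $d-O(\lambda^{-2})$. Since the best packing is unique, the optimum is congruent to some $\mathcal X_v$ with $v\to0$, and we may take $v$ orthogonal to the rotations.

Every contact then has $\sigma_{ij}\le O(\lambda^{-2}+\|v\|^2)$. By (5), the same bound holds for $|\sigma_{ij}|$. As $S$ is positive definite on the complement of the rotations, it follows that $\|v\|=O(\lambda^{-2})$.

Consider the ball of this radius in that complement. As a function of its inner product, each term of $U$ has a first derivative of order $\lambda^2Q(\lambda d/2)$ and a positive second derivative of order $\lambda^4Q(\lambda d/2)$. The Hessian of $U$ is thus at least a positive constant times $\lambda^4Q(\lambda d/2)$, which dominates the Lipschitz constant of $\nabla R$. So $P$ is strictly convex on the ball, and its critical point $v=0$ is its only minimizer there. □

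## III. RCPs IN ARBITRARY DIMENSION

For $n\ge3$, the RCPs with triangular two-dimensional faces are the simplices, the crosspolytopes, the icosahedron, the 24-cell, and the 600-cell. The others are the $n$-cubes, the dodecahedron, and the 120-cell.

*Theorem 1:* For an RCP in dimension $n\ge3$, the following statements are equivalent.

1. Its two-dimensional faces are triangles.
2. It is locally optimal at some SNR $\gamma>0$.
3. It is strictly locally optimal at every SNR $\gamma>0$.
4. It is the unique optimum at all sufficiently high SNRs.

The proof rests on the fact that the SNR enters the second variation, up to a positive factor, through a single number.

The contacts of an RCP are its edges, and the edges correspond to the walls. With $m=(u_i+u_j)/\|u_i+u_j\|$, a wall has the form

$$W_{ij}=\{r(m+z)\mid r\ge0,\ z\in K\},$$

where $K$ is an $(n-2)$-dimensional polytope orthogonal to $u_i$ and $u_j$. Let $\mu$ be the mean of $\|z\|^2$ over $K$ with the weight

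$$g(z)=\int_0^\infty r^n\exp\!\Big(\lambda r\cos\frac\theta2-\frac{r^2(1+\|z\|^2)}2\Big)dr.$$

This weight decreases strictly with $\|z\|$. Hence, at every SNR,

$$\mu<\bar\mu,\tag{8}$$

where $\bar\mu$ is the unweighted mean of $\|z\|^2$ over $K$.

*Lemma 3:* For an RCP with $n\ge3$, there is a continuous function $C(\lambda)>0$ such that

$$P(\mathcal X_v)-P(\mathcal X)=C(\lambda)H_\mu(v)+O(\|v\|^3)$$

locally uniformly in $\lambda>0$, where

$$H_\mu\triangleq\Big(\frac\rho{1-\rho^2}+\frac{n-2}{2(1+\rho)\mu}\Big)S-T.\tag{9}$$

*Proof:* First evaluate $\Psi(\mathcal X_v)$ with the unperturbed Voronoi cells as decision regions. The stabilizer of a vertex acts irreducibly on its tangent space. The resulting change in $\Psi$ is therefore a multiple of $N$, up to $O(\|v\|^3)$.

Next, let the cells move. The additional integrand is $O(\|v\|\|y\|e^{\lambda\|y\|})\varphi(y)$, and it vanishes unless $y$ is within $O(\|v\|\|y\|)$ of a wall. Points this close to a face of codimension two contribute $O(\|v\|^3)$. Elsewhere only two symbols compete, and integration across the walls gives the contribution

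$$\frac\lambda{2d}\sum_{i\sim j}\int_{W_{ij}}\langle y,v_i-v_j\rangle^2e^{\lambda\langle y,u_i\rangle}\varphi(y)\,dy+O(\|v\|^3).$$

The main term is a positive multiple of $\sum_{i\sim j}\mathbb E\langle m+z,v_i-v_j\rangle^2$, where $z$ has density proportional to $g$.

The symmetries fixing $u_i$ and $u_j$ act irreducibly, and without fixed vectors, on the span of $K$. If $\Delta^\perp$ denotes the component of $\Delta=v_i-v_j$ in this span, then

$$\mathbb E\langle m+z,\Delta\rangle^2=\langle m,\Delta\rangle^2+\frac\mu{n-2}\|\Delta^\perp\|^2.$$

Write $\equiv$ for equality up to a multiple of $N$. We have

$$2(1+\rho)\langle m,\Delta\rangle^2+\sigma_{ij}^2=2\langle u_j,v_i\rangle^2+2\langle u_i,v_j\rangle^2,$$

so isotropy gives $\sum\langle m,\Delta\rangle^2\equiv-S/(2+2\rho)$. Moreover, $\sum\|\Delta\|^2\equiv T$, and the squared component of $\Delta$ along the edge is $\sigma_{ij}^2/(2-2\rho)$. Consequently,

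$$\sum_{i\sim j}\mathbb E\langle m+z,v_i-v_j\rangle^2\equiv-\frac\mu{n-2}H_\mu.\tag{10}$$

Both $H_\mu$ and the full second variation vanish on rotations, so the remaining multiple of $N$ is zero. The lemma follows from (1). □

*Proof of Theorem 1:* Clearly 3) and 4) each imply 2). We treat three classes of RCPs.

*Nontriangular faces.* These polytopes have $n$ edges at each vertex. The space of flexes has dimension at least $(n-1)M-nM/2$, which exceeds $n(n-1)/2$. Take a flex that is not a rotation. By (6) and Lemma 1, applied to the dual polytope, either $T>0$ or $v_i=\Lambda u_i$.

In the latter case, the quadratic form $\langle y,\Lambda y\rangle$ vanishes on the plane spanned by each edge. A nonzero quadratic form in three variables vanishes on at most two planes. The form therefore vanishes on the span of each two-dimensional face. Any two edges at a vertex lie in such a face, so the form vanishes identically and $v$ is a rotation, a contradiction.

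Thus $H_\mu=-T<0$, and the polytope is not locally optimal at any SNR.

*Simplices as facets.* The derivation of (10) is valid for any distribution of $z$ that respects the symmetry. The vertices of $K$ correspond to the unit normals $y_F$ of the facets $F$ containing the edge. They all have the same value $\|z\|^2=\mu_0$, and $\mu_0>\mu$. Apply (10) to the uniform distribution on these vertices, and use

$$\sum_{\{i,j\}\subset F}\langle y_F,v_i-v_j\rangle^2=n\sum_{i\in F}\langle y_F,v_i\rangle^2-\Big(\sum_{i\in F}\langle y_F,v_i\rangle\Big)^2.$$

Summed over the facets, the first term on the right is a multiple of $N$. The second vanishes on rotations, because $\sum_{i\in F}u_i$ is parallel to $y_F$. Hence

$$H_{\mu_0}=c\sum_F\Big(\sum_{i\in F}\langle y_F,v_i\rangle\Big)^2\ge0\tag{11}$$

for some $c>0$. By (9), $H_\mu$ is at least a positive multiple of $S$.

A flex agrees with a rotation on each facet. Adjacent facets share $n-1$ linearly independent vertices, so these rotations coincide. Thus $H_\mu>0$ on all other fields, which proves 3).

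*The 24-cell.* Take the vertices to be the permutations of $(\pm1,\pm1,0,0)/\sqrt2$. The cell of $(1,1,0,0)/\sqrt2$ is given by $\min\{y_1,y_2\}\ge\max\{|y_3|,|y_4|\}$ [1]. Its wall $y_2=y_3$ is generated by $(1,0,0,0)$ and $(1,1,1,\pm1)$, and $m=(2,1,1,0)/\sqrt6$.

So $K$ is an equilateral triangle with squared circumradius $1/2$, and $\bar\mu=1/8$. By (8), the coefficient of $S$ in (9) exceeds 6 at every SNR. It remains to prove that $T\le6S$ and that every flex is a rotation.

The vertices are the vectors $\pm x$, where $x$ runs through three orthonormal bases $\mathcal B_1,\mathcal B_2,\mathcal B_3$. Vectors from different bases have inner product $\pm1/2$. By central symmetry, odd and even fields can be treated separately.

An odd field, $v_{-x}=-v_x$, is given on $\mathcal B_k$ by a matrix $\Lambda_k$. Summation over the edges yields, in the Frobenius norm,

$$S=2\sum_{k<l}\|\Lambda_k+\Lambda_l^{\mathsf T}\|^2,\qquad T=4\sum_{k<l}\|\Lambda_k-\Lambda_l\|^2.$$

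The skew-symmetric parts contribute twice as much to $T$ as to $S$. The symmetric parts $B_k$ contribute

$$2\sum_k\|B_k\|^2+2\Big\|\sum_kB_k\Big\|^2\ \text{ to }S,\qquad 12\sum_k\|B_k\|^2-4\Big\|\sum_kB_k\Big\|^2\ \text{ to }T.$$

Therefore $T\le6S$, and $S=0$ only for rotations.

For an even field, $v_{-x}=v_x$, define

$$s_k=\sum_{x\in\mathcal B_k}v_x,\qquad J=\sum_{k<l}\langle s_k,s_l\rangle,\qquad D=\sum_{x,y}\langle x,y\rangle\langle v_x,y\rangle\langle v_y,x\rangle,$$

where $x$ and $y$ range over the twelve basis vectors. Summation over the edges now yields $T=4N-4J$ and $S=2N+4D$. The tensor

$$\sum_x(v_x\otimes x\otimes x+x\otimes v_x\otimes x+x\otimes x\otimes v_x)$$

has squared norm $\frac32(N+J)+6D$. This is nonnegative, so $S\ge N-J=T/4$. If $S=0$, then (6) gives $s_1+s_2+s_3=0$, whence $J\le0$ and $N=0$. This proves 3) for the 24-cell.

Finally, every RCP with triangular faces is the unique best packing of its size. This is proved in [8] for the 24-cell; see [9] for the others. We have shown that all their flexes are rotations, so Lemma 2(b) gives 4). □

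## IV. THREE-DIMENSIONAL CONSTELLATIONS

The next theorem shows that, in three dimensions, regularity is forced by optimality at high SNR.

*Theorem 2:* Let $n=3$ and $M\ge4$. A constellation is optimal at all sufficiently high SNRs if and only if it is a regular tetrahedron, octahedron, or icosahedron.

*Proof:* Sufficiency is known [2], [3] and is also contained in Theorem 1. Conversely, let $\mathcal X$ be optimal at all high SNRs. It is a best packing, and by Lemma 2(a) it has no flex with $T>0$.

The best packings with $M=4$ and $M=6$ are the tetrahedron and the octahedron. For $M=5$, they consist of two poles and three equatorial points, and for $M\ge7$ we have $\theta<90^\circ$ [16]. A best packing with five points thus has at least six orthogonal pairs. In the spirit of [7], compare it with a square pyramid whose apex is the north pole and whose base is at height $-\lambda^{-3/2}$. The union bound of the pyramid is asymptotic to that of four orthogonal pairs, which excludes $M=5$. From now on, $M\ge7$.

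*Step 1: Equilibrium.* Fix $u_i$, and let $2h_j$ be its angle with $u_j$. The wall $W_{ij}$ meets the sphere in an arc. On this arc, $\langle y,u_i\rangle=\cos h_j\cos s$, where $s$ is the arc length measured from the midpoint of $u_i$ and $u_j$.

The tangential part of (2) vanishes for all large $\lambda$, and by analyticity for all $\lambda$. Expansion in powers of $\lambda$ gives

$$\sum_j\cos h_j\;t_{ij}\int_{\text{arc }j}\langle y,u_i\rangle^k\,ds=0,\qquad k=0,1,2,\dots,$$

where an antipodal point contributes nothing. A measure on $[-1,1]$ is determined by its moments. Hence, for almost every $c$,

$$\sum_j\frac{\cos h_j\;\nu_j(c)}{\sqrt{\cos^2h_j-c^2}}\;t_{ij}=0,$$

where $\nu_j(c)\in\{0,1,2\}$ counts the points of arc $j$ with $\langle y,u_i\rangle=c$, and terms with $\nu_j(c)=0$ are omitted. The $\nu_j$ are piecewise constant, and the reciprocal square roots for different $h_j$ are linearly independent. Therefore

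$$\sum_{j\sim i}\nu_j(c)\,t_{ij}=0.\tag{12}$$

By (7), the arc of a contact has an *arm* of positive length on each side of the midpoint. Taking $c$ just below $\cos(\theta/2)$ in (12) shows that $\mathcal X$ is balanced.

*Step 2: Angles.* Let $\alpha\in(60^\circ,90^\circ)$ be the angle of an equilateral spherical triangle with side $\theta$. Two contacts at a point form an angle of at least $\alpha$, so $A_i\le5$.

Balance excludes $A_i=1$. If $A_i=2$, moving $u_i$ perpendicularly to its two opposite contacts is a flex with $T>0$, which is also excluded. If $A_i=3$, all angles are $120^\circ$. If $A_i=4$, the contacts form two opposite pairs. We claim that if $A_i=5$, all angles are $72^\circ$.

No proper nonempty subset of the five tangents has sum zero. Otherwise three of them would be $120^\circ$ apart, leaving no room for the others. Split the tangents into three classes according to whether $\nu_j(c)$ is 0, 1, or 2. By balance and (12), the class sums are $b$, $-2b$, and $b$ for some vector $b$.

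Suppose that all three classes are nonempty. If the outer classes have equal size, they are two vectors or two pairs with the same nonzero sum, so they coincide, which is impossible. Otherwise one outer class is a singleton, and the middle class consists of at most two distinct unit vectors with a sum of length two. This is impossible as well. So some class is empty, $b=0$, and $\nu_j(c)$ does not depend on $j$. The five arcs thus have the same unordered pair of arm lengths.

Now let two consecutive contacts form an angle $\beta\le90^\circ$. Let $o$ and $r$ be the circumcenter and circumradius of the three points involved, and let $\psi$ be the angle that either contact subtends at $o$. Then

$$\tan r=\frac{\tan(\theta/2)}{\cos(\beta/2)},\qquad\cos\frac\psi2=\cos\frac\theta2\,\sin\frac\beta2,$$

so $r<\theta$ and $\psi>90^\circ$. Every direction at $o$ is within $\psi$ of the direction to one of the three points. Since caps of radius $\theta$ are convex, every interior point of the circumscribed cap is closer than $\theta$ to one of the three. The interior therefore contains no point of $\mathcal X$, and the two arms inside the angle end at $o$. Their length $s$ satisfies $\tan s=\sin(\theta/2)\tan(\beta/2)$ and hence determines $\beta$.

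At most one of the five angles exceeds $90^\circ$. Four consecutive angles are therefore $\beta,\beta',\beta,\beta'$, with $\beta,\beta'\le90^\circ$. Balance perpendicular to the middle contact gives $\beta=\beta'$, and balance along it then gives $\beta=72^\circ$. This proves the claim.

Call a point *skew* if it has four contacts that do not form right angles. At every other point with contacts, all angles are equal, and the point is isotropic.

*Step 3: An associated polyhedron.* Let $\Gamma$ be a connected component of the contact graph, with $V$ vertices and $E>0$ edges, drawn on the sphere. Assign a vector $p_\Phi$ to each face $\Phi$ in such a way that crossing an edge adds the unit normal of that edge in the crossing direction. Balance makes this consistent around every vertex.

The function that equals $\langle p_\Phi,y\rangle$ on the cone over $\Phi$ is continuous and bends convexly across every edge. It is therefore the support function of a convex polyhedron with unit edges, whose normal fan is $\Gamma$. In particular, the faces of $\Gamma$ are convex polygons, two faces meet in at most a vertex or an edge, and Lemma 1 applies to $\Gamma$.

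The edges span at least three different planes. As in the proof of Theorem 1, a flex of the form $v_i=\Lambda u_i$ is thus a rotation. A flex of $\Gamma$ extends by zero to a flex of $\mathcal X$, which cannot have $T>0$. We conclude that

$$\text{every flex of }\Gamma\text{ that satisfies (6) is a rotation.}\tag{13}$$

*Step 4: $\Gamma$ has a triangular face.* Suppose not, and let $e=\sum_\Phi(|\Phi|-4)\ge0$, where $|\Phi|$ is the number of sides. Euler's formula gives $2V-E=4+e/2$. By the first identity in (5), the flexes form a space of dimension at least $5+e/2$. Since (6) imposes three conditions, (13) forces $e\le2$. All faces are then rhombi, except possibly one hexagon or two pentagons.

There are at least $4V-2E\ge8$ vertices of degree three, whereas the exceptional faces have at most ten corners. Some vertex of degree three therefore lies on two rhombi. One angle of a rhombus with side $\theta$ determines the other. Call a rhombus *standard* if it has an angle of $120^\circ$, and denote its other angle by $\beta$. The common edge of our two standard rhombi ends at a vertex with two adjacent angles $\beta$. That vertex is not skew, so $\beta\in\{72^\circ,90^\circ,120^\circ\}$.

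Suppose that a skew vertex lies on a standard rhombus. Its angles must be $72^\circ$ and $108^\circ$, and its two neighbors on the rhombus have degree three. The faces in its two $108^\circ$ corners each have an angle of $120^\circ$, so they are not rhombi. They are the two pentagons, and they meet only in this vertex. Hence there is at most one such skew vertex.

In all cases, if a vertex lies on a standard rhombus, then every rhombus at that vertex is standard. An edge that leaves the set of such vertices must have exceptional faces on both sides. There is at most one edge of this kind, and $\Gamma$ has no bridge. So every vertex lies on a standard rhombus, and $\Gamma$ has at most one skew vertex.

Take a flex that is not a rotation, and subtract a rotation so that it vanishes at the skew vertex, if there is one. The result satisfies (6), contradicting (13).

*Step 5: Conclusion.* The vertices of a triangular face have degree four or five. If one has degree five, then $\alpha=72^\circ$ and all five faces at that vertex are triangles. Each neighbor has two adjacent angles of $72^\circ$ and hence degree five. Thus $\Gamma$ is the icosahedron, which leaves no room for further points.

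Otherwise, each vertex of a triangle has degree four and lies on a second, opposite triangle. This property spreads through $\Gamma$. The remaining faces are regular polygons with angle $180^\circ-\alpha$, so $\Gamma$ is the cuboctahedron ($\theta=60^\circ$) or the icosidodecahedron ($\theta=36^\circ$). Neither leaves room for further points, and neither is a best packing. The first is beaten by the icosahedron. The second is beaten by any 30 of the 32 vertices of an icosahedron and its dual dodecahedron, whose minimum angle exceeds $37^\circ$. □

## V. FOUR-DIMENSIONAL CONSTELLATIONS

By Theorem 2 and [2], [3], a three-dimensional constellation with $M\ge4$ that is optimal at all high SNRs is optimal at every SNR. The 24-cell shows that this fails in four dimensions.

*Theorem 3:* For $n=4$ and $M=24$, there are constants $0<\gamma_0\le\gamma_1<\infty$ with the following properties. The 24-cell is the unique optimum for $\gamma>\gamma_1$. At $\gamma=\gamma_1$, both the 24-cell and a noncongruent constellation are optimal. For $0<\gamma<\gamma_0$, the 24-cell is not optimal.

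*Proof:* By (4), the last statement follows once we find a constellation with a larger value of $w$. The divergence theorem expresses $w$ as a sum over the edges of the convex hull, namely

$$w=\frac1{4\pi\sqrt{2\pi}}\sum_{\text{edges}}\ell\,\delta.\tag{14}$$

Here $\ell$ is the length of the edge and $\delta$ is the solid angle of its wall. By polarity, $\delta$ equals $2\pi$ minus the sum of the dihedral angles that the facets have at the edge. With angles in degrees, the 24-cell has

$$\sum\ell\,\delta=96\,\big(360-3\arccos(-1/3)\big)<3032.3.$$

Identify $\mathbb R^4$ with $\mathbb C^2$, put $\omega=e^{2\pi\mathrm i/3}$, and take the 24 points

$$\mathbf a_j=(\omega^j,0),\quad\mathbf b_k=(0,\omega^k),\quad\mathbf c_{jk}=\tfrac15(3\omega^j,-4\omega^k),\quad\mathbf d_{jk}=\tfrac15(-4\omega^j,3\omega^k),$$

where $j,k\in\{0,1,2\}$. Permuting the values of $j$, permuting those of $k$, and exchanging the two coordinates generate 72 symmetries.

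A linear functional takes the values $5p_j$, $5q_k$, $3p_j-4q_k$, and $3q_k-4p_j$ on the four families, where $p$ and $q$ are arbitrary triples with sum zero. Table I lists four functionals and the points at which they are maximal. The facets $F_1$, $F_2$, and $F_3$ are tetrahedra, and $F_4$ is an irregular octahedron.

TABLE I. FACETS OF THE COMPETING CONSTELLATION.

| Facet | Vertices | $p$ | $q$ | Copies |
|---|---|---|---|---|
| $F_1$ | $\mathbf a_0,\mathbf d_{10},\mathbf d_{11},\mathbf d_{12}$ | $(4,-5,1)$ | $(0,0,0)$ | 12 |
| $F_2$ | $\mathbf a_0,\mathbf c_{00},\mathbf d_{11},\mathbf d_{12}$ | $(16,-17,1)$ | $(-8,4,4)$ | 36 |
| $F_3$ | $\mathbf c_{10},\mathbf c_{20},\mathbf d_{01},\mathbf d_{02}$ | $(-2,1,1)$ | $(-2,1,1)$ | 9 |
| $F_4$ | $\mathbf a_0,\mathbf b_0,\mathbf c_{01},\mathbf c_{02},\mathbf d_{10},\mathbf d_{20}$ | $(2,-1,-1)$ | $(2,-1,-1)$ | 9 |

Up to symmetry, their triangles have the types $\mathbf{ddd}$, $\mathbf{add}$, $\mathbf{cdd}$, and $\mathbf{acd}$. These are shared by facets of the types $(F_1,F_1)$, $(F_1,F_2)$, $(F_2,F_3)$, and $(F_2,F_4)$, respectively. The list is closed under adjacency and hence complete.

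There are four types of edges. Table II gives the exact cosines of their dihedral angles, computed from the coordinates, and the resulting $\delta$, rounded down.

TABLE II. EDGES OF THE COMPETING CONSTELLATION.

| Edge | Copies | $25\ell^2$ | Cosines of the dihedral angles | $\delta$ |
|---|---|---|---|---|
| $\mathbf{ac}$ | 18 | 20 | $31/76$ ($F_2$, twice); $-1/19$ ($F_4$, twice) | $42.11^\circ$ |
| $\mathbf{ad}$ | 36 | 30 | $11/31$ ($F_1$); $\sqrt{54/589}$ ($F_2$, twice); $-11/19$ ($F_4$) | $20.65^\circ$ |
| $\mathbf{dd}$ | 18 | 27 | $\sqrt{3/31}$ ($F_1$, twice); $\sqrt{675/2387}$ ($F_2$, twice); $23/77$ ($F_3$) | $27.87^\circ$ |
| $\mathbf{cd}$ | 36 | 26 | $\sqrt{72/1463}$ ($F_2$, twice); $27/77$ ($F_3$); $-6/19$ ($F_4$) | $27.75^\circ$ |

These values give $\sum\ell\,\delta>3032.4$. By (4) and (14), the 24-cell is not optimal at low SNR.

Let $\gamma_1$ be the supremum of the SNRs at which the 24-cell is not the unique optimum. It is positive by the above and finite by Theorem 1. By continuity, the 24-cell is optimal at $\gamma_1$.

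Choose noncongruent optima at SNRs converging to $\gamma_1$. The expansion in Lemma 3 is locally uniform in the SNR, and its quadratic form is positive on every field that is not a rotation. These optima therefore stay a fixed distance away from all copies of the 24-cell. Any limit of them is a second optimum at $\gamma_1$. □

For large constellations, the conflict between high and low SNR cannot be avoided.

*Theorem 4:* For $n=4$, there are only finitely many $M$ for which some constellation is optimal at every SNR.

*Proof:* We use the following results of Hales [13, Sec. 1]. Every packing of equal balls in $\mathbb R^3$ has density at most $\pi/\sqrt{18}$. In a saturated packing, each ball has a score, which is a continuous function on a compact space of local configurations. The average Voronoi volume is bounded below by a decreasing affine function of the average score, and the maximal score corresponds to density $\pi/\sqrt{18}$. The score is maximal only if the ball has twelve touching neighbors in the face-centered cubic (fcc) or hexagonal close-packed (hcp) arrangement.

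By compactness, if the density of a packing is close to $\pi/\sqrt{18}$, then all but a small fraction of its balls have twelve neighbors close to one of these arrangements. Saturation need not be assumed, since it adds only a small fraction of balls.

The Voronoi cells of these balls are close to the fcc or hcp cell. Indeed, for unit balls both cells have circumradius $\sqrt2$. Every direction is within $45^\circ$ of one of the twelve neighbors, which keeps all other centers at distance at least $2\sqrt2$. The hcp cell arises from the fcc cell by rotating one half about an axis through its center. Both therefore have the normalized second moment $0.07874\ldots$, whereas the body-centered cubic lattice has $0.07854\ldots$ [17, Ch. 2].

Suppose that constellations $\mathcal X_M$ are optimal at every SNR for arbitrarily large $M$. Cover all but a small part of the unit sphere in $\mathbb R^4$ by disjoint regions that are almost isometric to small Euclidean cubes. In the estimates below, we first let $M\to\infty$ and then refine the regions.

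Filling the cubes with fcc packings shows that the best packing $\mathcal X_M$ has density at least $\pi/\sqrt{18}-o(1)$. Conversely, the contents of each cube, with slightly smaller balls, can be repeated periodically to form a Euclidean packing. By the density bound, almost all of these packings are nearly densest. Hence almost all Voronoi cells of $\mathcal X_M$ are close to fcc or hcp cells of volume $2\pi^2/M$. The mean squared distance from a uniform point of the sphere to $\mathcal X_M$ is then at least

$$\big(3\cdot0.07874-o(1)\big)\,(2\pi^2/M)^{2/3}.$$

By (4), $\mathcal X_M$ maximizes $w$, which is the same as minimizing this mean squared distance. Filling the cubes with a body-centered cubic lattice gives a smaller value, a contradiction. □

## VI. HIGHER-DIMENSIONAL CONSTELLATIONS

The method of Section III also applies to the eight-dimensional counterpart of the 24-cell, which is not an RCP.

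*Theorem 5:* For $n=8$ and $M=240$, the normalized roots of $E_8$ are strictly locally optimal at every SNR and are the unique optimum at all sufficiently high SNRs.

*Proof:* The convex hull of the roots has the contacts as its edges, triangles as its two-dimensional faces, and regular simplices and crosspolytopes as its facets. It has all the symmetry used in Lemma 3, since the stabilizers of a point and of both ends of an edge are the Weyl groups of $E_7$ and $E_6$.

As in [18], we deduce rigidity from subsystems. Any two roots lie in a common 24-cell. Projecting a flex onto the span of that 24-cell gives a flex of the 24-cell, which is a rotation. Thus $\sigma_{ij}=0$ for all pairs of roots, and every flex is a rotation.

The vertices of the six-dimensional polytope $K$ have $\|z\|^2=1/3$ for simplex facets and $\|z\|^2=1/2$ for crosspolytope facets. Summing (11) over the simplex facets alone gives $H_{1/3}\ge0$.

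The facets of $K$ correspond to triangles and are centered at squared distance $1/8$ from the origin. A $k$-dimensional convex body that contains the origin and lies within distance $r$ of it has mean squared norm at most $kr^2/(k+2)$. Dividing $K$ into pyramids over its facets therefore gives

$$\mu<\bar\mu\le\frac68\Big(\frac18+\frac57\cdot\frac38\Big)=\frac{33}{112}<\frac13.$$

So $H_\mu$ is at least a positive multiple of $S$, which proves strict local optimality. The roots are the unique best packing [17, Ch. 14], and Lemma 2(b) completes the proof. □

Theorems 1 and 3 imply that an RCP can be optimal at every SNR only if its facets are simplices. Global optimality at low and medium SNR of the crosspolytopes with $n\ge4$, the 600-cell, and $E_8$ is not treated here. The high-SNR thresholds and the bound on $M$ in Theorem 4 come from compactness arguments, and we have no numerical values for them.
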